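# How much can one benefit from noise of unknown distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plaskota showed that with Gaussian noise an adaptive design can simulate the Monte Carlo method, and so outperform all nonadaptive designs for a linear problem on a convex and symmetric class. We determine what remains of this effect when the noise distribution is unknown. It may depend on the design point and may have atoms. We know only that its mean is zero and its $L_p$ norm is at most $\sigma$, where $2\le p\le\infty$. The designs have no external source of randomness.

For linear functionals and $p=2$, adaption reduces the minimax root mean square error by at most the factor $\sqrt e$, and this constant is best possible. For general $p$, the largest factor for $n$ observations is of order $n^{1/2-1/p}$ for linear functionals and $n^{1-1/p}$ for linear operators.

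We also identify the adaptive error for every linear problem on a class that admits a discretization of polynomial size, such as a bounded Hölder class. Up to constants in the error and in $n$, it is the error of randomized designs plus the worst case error for deterministic noise bounded in the dual $\ell_q$ norm.

## 1 Introduction

Consider the recovery of a linear functional on a convex and symmetric class. If the noise is deterministic and bounded in a norm, nothing is gained by choosing the observations sequentially. Donoho (1994) related this setting to minimax estimation with Gaussian noise and a fixed design, so one might expect the same conclusion in statistics.

Plaskota (1995) refuted this expectation. The difference of two observations at one point is a random number, which an adaptive design can use to choose further points. For Lipschitz functions of $d\ge 3$ variables, this lowers the integration error from $n^{-1/d}$ to $n^{-1/2}$.

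That construction relies on the distribution of the noise. Linear estimators need much less: their error bounds use only its mean and variance. We therefore ask how much adaption helps under moment assumptions alone. Suppose the noise at each point has an unknown distribution with mean zero and $L_p$ norm at most $\sigma$, where $2\le p\le\infty$. We prove the following for designs without external randomness.

- For $p=2$ and linear functionals, the expectation above is correct up to a constant. A nonadaptive design with a linear estimator is within the factor $\sqrt e=1.648\ldots$ of every adaptive method. No smaller constant works for all problems and all $n$.
- For every $p$, the gain is at most polynomial. To match $n$ adaptive observations up to a constant in the error, order $n^{2-2/p}$ nonadaptive ones suffice for functionals, and order $n^{3-2/p}$ for operators. Both orders are sharp.
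- For classes with a discretization of polynomial size, the adaptive error is equivalent to the sum of two errors: that of randomized designs, and that of the worst case setting with noise bounded in $\ell_q$, where $1/p+1/q=1$.

The last result is a version of Donoho's relation for adaptive designs. It comes from a dichotomy. Either the noise supplies enough random numbers to run a nearly optimal randomized method, or it is so close to deterministic that a worst case method succeeds.

The extremal problems below are constructed for the purpose, and are not classical smoothness classes. Remarks 1–4 discuss the role of the assumptions. We do not address Plaskota's question whether, for Gaussian noise, randomization is the only source of the gain.

## 2 Designs and noise

Let $X$ be a linear space of measurable real functions on a measurable space $D$. Let $F\subset X$ be nonempty, convex and symmetric, and let $S$ be a linear map from $X$ to a normed space $G$. We call $(D,F,S)$ a *problem*. If $G=\mathbb R$, then $S$ is a functional.

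Fix $\sigma>0$ and $2\le p\le\infty$, and define
$$\frac1p+\frac1q=1,\qquad \gamma=\frac2q=2-\frac2p\in[1,2].$$
Let $\mathcal N_p$ be the set of distributions on $\mathbb R$ with mean zero and $L_p$ norm at most $\sigma$. A *noise model* is a Markov kernel $P=(P_t)_{t\in D}$ with all $P_t\in\mathcal N_p$. An *adaptive design* produces the data
$$y_i=f(t_i)+x_i,\qquad t_i=t_i(y_1,\dots,y_{i-1}),\qquad 1\le i\le n,$$
where, given the past, $x_i$ has distribution $P_{t_i}$. Points may be repeated. The design is *nonadaptive* if all $t_i$ are fixed in advance.

A *method* is a design together with an estimator $\varphi:\mathbb R^n\to G$. All maps are measurable, and estimators have separable range. The error of a method is
$$\sup_{f\in F}\ \sup_P\ \big(E\|Sf-\varphi(y)\|^2\big)^{1/2}.$$
Its infima over nonadaptive and adaptive methods are denoted by $R_{\rm non}(n)$ and $R_{\rm adp}(n)$.

In a *randomized* method, the adaptive design and the estimator also depend on an independent random seed, over which we average as well. The minimal error is $R_{\rm ran}(n)$. If the seed must be uniform on a set of $M$ elements, we write $R_{\rm ran}(n,M)$. All these errors are nonincreasing in $n$, and
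$$R_{\rm ran}(n)\le R_{\rm ran}(n,M)\le R_{\rm adp}(n)\le R_{\rm non}(n).$$

For $N\ge n$, let $g_{\rm op}(n,N)$ be the least $g$ such that
$$R_{\rm non}(N)\le g\,R_{\rm adp}(n)$$
for all problems with $R_{\rm adp}(n)<\infty$. Define $g_{\rm fun}(n,N)$ in the same way, using functionals only.

The letters $c,C$ denote positive absolute constants, and $C_\lambda$ depends only on $\lambda$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

## 3 Adaption in other settings

### 3.1 Worst case setting

For $T=(t_1,\dots,t_n)$ write $f_T=(f(t_1),\dots,f(t_n))$, and put
$$r(T)=\sup\{\|Sh\|:\ h\in F,\ \|h_T\|_q\le\sigma\},\qquad r(n)=\inf_{T\in D^n} r(T).$$
By scaling,
$$\|Sh\|\le r(T)\max\{1,\|h_T\|_q/\sigma\},\qquad h\in F. \tag{1}$$

For deterministic noise with $\|x\|_q\le\sigma$, the minimal worst case error lies between $r(n)$ and $2r(n)$, with or without adaption. For functionals it equals $r(n)$, and linear estimators suffice. See Smolyak (1965), Bakhvalov (1971), Gal and Micchelli (1980), Magaril-Il'yaev and Osipenko (1991), and Plaskota (1996). The argument against adaption follows the design along the data $y=0$. We shall use the same idea.

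### 3.2 Gaussian noise

If both $f$ and the noise are Gaussian, and $n$ is fixed, adaption does not reduce the average error; see Kadane et al. (1988). In the minimax setting, Golubev (1992) proved that it gives no asymptotic gain for $L_2$ regression on univariate Sobolev balls. On the other hand, Plaskota's example, with $d$ arbitrary, excludes any general polynomial relation between the numbers of adaptive and nonadaptive observations.

### 3.3 Randomized setting

For exact data, Heinrich (2024) found linear functionals for which adaptive randomized methods beat nonadaptive randomized methods by about $n^{1/4}$. Krieg, Novak and Ullrich (2024) bound the joint gain from adaption and randomization, mainly for arbitrary linear measurements. In these papers random numbers are free. Here they must come from the noise, whose distribution is chosen against the method. We know of no earlier sharp bounds for this situation.

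## 4 How much adaption helps

**Theorem 1** *For $2\le p\le\infty$ and $N\ge n\ge1$ we have, with absolute constants,*
$$g_{\rm fun}(n,N)\asymp 1+\frac{n^{1-1/p}}{\sqrt N}.$$
*If $n\ge4$ or $p=2$, then*
$$g_{\rm fun}(n,n)\le (e/\gamma)^{\gamma/2}\,n^{1/2-1/p}, \tag{2}$$
*and linear nonadaptive estimators suffice for this bound. For fixed $p<\infty$, the ratio of the two sides of (2) tends to $1$ as $n\to\infty$.*

*In particular, for $p=2$ and every linear functional,*
$$e^{-1/2}\,r(n)\le R_{\rm adp}(n)\le R_{\rm non}(n)\le r(n), \tag{3}$$
*and $\sup_n g_{\rm fun}(n,n)=\sqrt e$.*

For operators, the gain is unbounded already for $p=2$.

**Theorem 2** *For $2\le p\le\infty$ and $N\ge n\ge1$ we have, with absolute constants,*
$$g_{\rm op}(n,N)\asymp 1+\frac{n^{3/2-1/p}}{\sqrt N}.$$

The extremal problems in these theorems depend on $n$. The next result concerns a fixed problem.

**Corollary 1** *If $R_{\rm adp}(n)=O(n^{-a})$ with $a>0$, then $R_{\rm non}(n)=O(n^{-a/\gamma})$ for functionals and $R_{\rm non}(n)=O(n^{-a/(\gamma+1)})$ for operators. For each $p>2$ there is an integration problem, on a uniformly bounded class of functions on a countable set, such that*
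$$R_{\rm adp}(n)\asymp \sigma n^{-1/2},\qquad R_{\rm non}(n)\asymp \sigma n^{-1/(2\gamma)},$$
*with constants depending on $p$.*

For bounded noise, these two orders are $n^{-1/2}$ and $n^{-1/4}$.

We now turn to the adaptive error of a given problem. Call $F$ *$(n,\lambda)$-discretizable* if

- $|f|\le\sigma n^\lambda$ for all $f\in F$, and
- $D$ has a measurable partition into at most $n^\lambda$ cells, on each of which every $f\in F$ oscillates by at most $\sigma/n$.

A bounded Hölder ball on $[0,1]^d$ has this property for all $n\ge2$, with $\lambda$ depending only on the ball and on $\sigma$.

**Theorem 3** *Let $2\le p\le\infty$. For every problem,*
$$R_{\rm adp}(n)\ge\max\{R_{\rm ran}(n),\ e^{-1/2}r(n)\}.$$
*If $n\ge2$, $\lambda\ge1$ and $F$ is $(n,\lambda)$-discretizable, then*
$$R_{\rm adp}(9n)\le C_\lambda\big(R_{\rm ran}(n)+r(n)\big).$$

Here is the idea. Noise with mean zero can take a small nonzero value almost always, and compensate by a rare outlier. In this way it cancels any function with $\|h_T\|_q\le\sigma$, with probability at least $1/e$. On that event the design sees only zeros and gets no random numbers.

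To cancel more, the noise must produce outliers more often. The position of an outlier among $n$ repeated observations carries $\log n$ random bits. A bounded number of outliers therefore yields $O(\log n)$ bits, and for a discretizable class these are enough.

## 5 Proofs

### 5.1 Two lower bounds

The two-point distributions in the first lemma are familiar from lower bounds for heavy-tailed mean estimation; see Bubeck et al. (2013) and Devroye et al. (2016).

**Lemma 1** *Let an adaptive method have error $R$, and let $T$ be the points it chooses when all observations are zero. If $h\in F$ and $\|h_T\|_\infty\le\sigma$, then*
$$\|Sh\|^2\le R^2\exp\big(\|h_T/\sigma\|_q^q\big).$$
*In particular, $r(T)\le\sqrt e\,R$.*

*Proof.* For $0<v\le1$, consider the distribution with mass $1/(1+v^q)$ at $\sigma v$ and mass $v^q/(1+v^q)$ at $-\sigma v^{1-q}$. Its mean is zero. For $p=\infty$ it is supported in $[-\sigma,\sigma]$. For $p<\infty$ we have $(q-1)p=q$, so its $p$th absolute moment is
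$$\sigma^p\,\frac{v^p+1}{1+v^q}\le\sigma^p.$$
Using also reflections and the point mass at zero, we obtain for each $|a|\le\sigma$ a member of $\mathcal N_p$ with mass $(1+|a/\sigma|^q)^{-1}$ at $a$.

For $f=\pm h$, let $P_t$ be this distribution with $a=-f(t)$ if $|f(t)|\le\sigma$, and let the noise vanish otherwise. For either sign,
$$\Pr(y=0)\ge\prod_{i=1}^n\big(1+|h(t_i)/\sigma|^q\big)^{-1}\ge\exp\big(-\|h_T/\sigma\|_q^q\big).$$
One of the points $\pm Sh$ is at distance at least $\|Sh\|$ from $\varphi(0)$. ∎

This proves the first inequality in (3) and the lower bound in Theorem 3.

**Lemma 2** *Let $0<\tau\le\sigma/4$, and let $\theta$ have density $\tau^{-1}\cos^2(\pi\theta/2\tau)$ on $[-\tau,\tau]$. Given $\theta$, take at most $N$ independent observations with values $\pm(\sigma-\tau)$ and mean $\theta$. Their noise belongs to every $\mathcal N_p$, and any estimator satisfies*
$$E(\hat\theta-\theta)^2\ge\Big(\frac N{\sigma^2-2\sigma\tau}+\frac{\pi^2}{\tau^2}\Big)^{-1}.$$
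*If also $\tau\le\sigma/\sqrt N$, then $E(\hat\theta-\theta)^2\ge\tau^2/12$ and $E|\hat\theta-\theta|\ge\tau/24$.*

*Proof.* The noise is bounded by $\sigma$. The van Trees inequality bounds the Bayes quadratic risk below by the reciprocal of the sum of the Fisher information of the prior and the mean Fisher information of the data; see Gill and Levit (1995). The former is $\pi^2/\tau^2$. One observation has information
$$\big((\sigma-\tau)^2-\theta^2\big)^{-1}\le(\sigma^2-2\sigma\tau)^{-1}.$$
This gives the first claim, and the second follows from $2+\pi^2<12$. For the third, project $\hat\theta$ onto $[-\tau,\tau]$ and use $(\hat\theta-\theta)^2\le2\tau|\hat\theta-\theta|$. ∎

### 5.2 Upper bounds in Theorems 1 and 2

**Lemma 3** *If $r(T)<\infty$, there is an estimator $\psi$ such that*
$$\|Sf-\psi(f_T+z)\|\le 2r(T)\,(1+\|z\|_q/\sigma)\qquad\text{for all } f\in F,\ z\in\mathbb R^n.$$

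*Proof.* Choose a sequence in $F$ whose restrictions to $T$ are dense in $F_T=\{f_T:f\in F\}$. Given $y$, let $\hat f$ be its first member with $\|y-\hat f_T\|_q\le{\rm dist}_q(y,F_T)+\sigma$, and put $\psi(y)=S\hat f$. For $y=f_T+z$, the function $h=(f-\hat f)/2$ lies in $F$ and satisfies $\|h_T\|_q\le\|z\|_q+\sigma/2$. Apply (1). ∎

Fix an adaptive method with error $R<\infty$, and take $T$ from Lemma 1. Repeat $T$ exactly $k=\lfloor N/n\rfloor$ times and average. This gives $f_T+z$, where the $z_i$ are independent, have mean zero, and have variance at most $\sigma^2/k$.

*Operators.* We have $E\|z\|_q^2\le n^{\gamma-1}E\|z\|_2^2\le n^\gamma\sigma^2/k$. Lemmas 1 and 3 give
$$R_{\rm non}(N)\le2\sqrt e\,\big(1+n^{1/q}/\sqrt k\big)R.$$
Since $k\ge N/2n$, this is the upper bound in Theorem 2. It also gives the order bound in Theorem 1 for $n<4$.

*Functionals.* Let $n\ge4$ or $p=2$, and put $\delta^2=\gamma^\gamma n^{1-\gamma}$. Convexity of $\gamma\log\gamma$ gives $\gamma^\gamma\le4^{\gamma-1}$ on $[1,2]$, so $\delta\le1$.

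If $\|h_T\|_2\le\sigma\delta$, then $\|h_T\|_\infty\le\sigma$ and $\|h_T/\sigma\|_q^q\le n^{1-q/2}\delta^q=\gamma$. By Lemma 1,
$$\omega:=\sup\{Sh:\ h\in F,\ \|h_T\|_2\le\sigma\delta\}\le e^{\gamma/2}R.$$

We now use Smolyak's argument. The function
$$y\mapsto\sup\{Sf:\ f\in F,\ \|y-f_T\|_2\le\sigma\delta\}$$
is concave on a convex symmetric neighborhood of zero. It equals $\omega$ at zero, so it is finite and has a supergradient $w$ there. Hence $Sf\le\omega+\langle w,f_T+v\rangle$ for all $f\in F$ and $\|v\|_2\le\sigma\delta$. By symmetry,
$$b+\sigma\delta\|w\|_2\le\omega,\qquad\text{where } b=\sup_{f\in F}|Sf-\langle w,f_T\rangle|.$$

The estimator $\langle w,f_T+z\rangle$ has squared error at most
$$b^2+\frac{\sigma^2\|w\|_2^2}k\le\omega^2\max\Big\{1,\frac1{k\delta^2}\Big\}\le e^\gamma R^2\max\Big\{1,\frac{n^{\gamma-1}}{k\gamma^\gamma}\Big\}.$$
This proves the upper order bound in Theorem 1, and $k=1$ gives (2). For $p=2$ we have $\delta=1$ and $\omega=r(T)$. The same construction, applied to any $T$ with $r(T)<\infty$, gives the last inequality in (3).

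### 5.3 Sharpness for functionals

Both gains are at least $1$. Indeed, for integration of measurable functions with $|f|\le1$ on $[0,1]$ we have $R_{\rm non}(N)=1\ge R_{\rm adp}(n)$. In the lower bounds we may therefore assume that $n$ exceeds an absolute constant, and it suffices to obtain the second summand.

Write $n=\ell+m$, where $\ell\ge3$ is prime and $m\ge1$. Let $\eta>0$ and $\Lambda=\sigma\sqrt m/\eta$. The domain consists of a point $t_0$ and of $\ell$ rows $\{(j,i):1\le i\le m\}$, $j\in\mathbb Z_\ell$. Put
$$s_j(f)=\frac1\Lambda\sum_{i=1}^m f(j,i),\qquad F=\Big\{f:\ \frac1\ell\sum_{j}\big(s_j(f)-f(t_0)\big)^2\le\eta^2\Big\},\qquad Sf=f(t_0).$$

*An adaptive method.* Observe $t_0$ exactly $\ell$ times. If all results agree, output their common value.

Otherwise, the $\ell$ cyclic shifts of the data are distinct, because $\ell$ is prime. Let $J\in\mathbb Z_\ell$ be the shift that gives the lexicographically smallest sequence. The distribution of the data is shift invariant, so $J$ is uniform given that the data are not constant. This device is due to Dijkstra (1990). Observe row $J$ and output the sum of the results divided by $\Lambda$. The conditional mean square error is at most $\eta^2+m\sigma^2/\Lambda^2=2\eta^2$.

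Constant data contribute $\sum_a a^2P_{t_0}(\{a\})^\ell$ to the squared error, where $a$ runs over the atoms. Atoms of mass at most $1/2$ contribute at most $2^{1-\ell}\sigma^2$ in total. There is at most one other atom $a$. If its mass is $1-u$, then Hölder's inequality gives
$$|a|(1-u)=|E\,x\mathbf 1_{x\ne a}|\le\sigma u^{1/q}.$$
Its contribution is thus at most $\sigma^2u^\gamma e^{-(\ell-2)u}$. Maximizing over $u$, we obtain
$$R_{\rm adp}(n)^2\le\sigma^2\Big(\frac\gamma{e(\ell-2)}\Big)^\gamma+2^{1-\ell}\sigma^2+2\eta^2. \tag{4}$$

*Nonadaptive methods.* A design with $N$ points covers at most $N/m$ rows completely. Define $f_\theta$ to be $\theta$ at $t_0$, to be $\Lambda\theta$ at one unobserved point of each remaining row, and to be zero elsewhere. Then $f_\theta\in F$ whenever
$$|\theta|\le\tau:=\eta\sqrt{\ell m/N}.$$
Only the observations at $t_0$ depend on $\theta$. If $\tau\le\sigma/4$, Lemma 2 therefore bounds $R_{\rm non}(N)^2$ from below.

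*The order.* For $n\ge12$, choose a prime $\ell\in[n/4,n/2]$ and $\eta=\sigma/n$. Then $\sigma/\sqrt{8N}\le\tau\le\sigma/(2\sqrt N)$. Lemma 2 and (4) give
$$R_{\rm non}(N)\ge c\sigma/\sqrt N,\qquad R_{\rm adp}(n)\le C\sigma n^{-1/q}.$$

*The constant.* Fix $p<\infty$, put $N=n$, and let $\ell$ be the largest prime not exceeding $n-n^{1-1/p}$. By the prime number theorem, $\ell/n\to1$. Choose $\eta$ so that $\tau=\sigma n^{-1/2}\log n$. Since $m\ge n^{1-1/p}$,
$$\eta^2=O\big(\sigma^2n^{-2+1/p}\log^2n\big)=o(\sigma^2n^{-\gamma}).$$
Now Lemma 2 and (4) give
$$R_{\rm non}(n)^2\ge(1-o(1))\,\frac{\sigma^2}n,\qquad R_{\rm adp}(n)^2\le(1+o(1))\,\sigma^2\Big(\frac\gamma{en}\Big)^\gamma.$$
This completes the proof of Theorem 1.

### 5.4 Random numbers or almost exact data

Fix $T=(t_1,\dots,t_n)$. For a noise model $P$, let $u_i$ be the probability that two observations at $t_i$ differ, and put $U=\sum_iu_i$. The methods below do not know $U$.

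**Lemma 4** *Observe each $t_i$ three times, and let $f_T+z$ be the vector of medians. Then $E\|z\|_q^2\le12\sigma^2U^\gamma$.*

*Proof.* Let $x,x',x''$ be independent with distribution $P_{t_i}$. By the inequalities of Jensen and Hölder,
$$E|x|\le E|x-x'|\le2\sigma u_i^{1/q}.$$
At least two of three numbers are as large in modulus as their median. Hence $z_i^2\le|xx'|+|xx''|+|x'x''|$, and $Ez_i^2\le12\sigma^2u_i^{2/q}$. The triangle inequality in $L_{2/q}$ gives
$$\big(E\|z\|_q^2\big)^{q/2}\le\sum_i\big(Ez_i^2\big)^{q/2}\le(12\sigma^2)^{q/2}U.\qquad∎$$

When $U$ is large, we extract a seed by ranking the data among their rearrangements, as in von Neumann (1951) and Elias (1972). Two observations per point would give only about $U$ bits. To obtain $\lambda\log n$ bits from a bounded $U$, we first locate noisy points and then concentrate the observations there.

**Lemma 5** *Let $n\ge2$, $\lambda\ge 1$ and $M\le n^\lambda$. There is an adaptive procedure with at most $6n$ observations that either fails or returns $J\in\mathbb Z_M$, such that for all $f$ and $P$,*
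$$\Pr(\text{it returns } j)\le2/M\quad(j\in\mathbb Z_M),\qquad \Pr(\text{it fails})\le C_\lambda(1+U)^{-2}.$$

*Proof.* First observe each $t_i$ twice. Let $I$ be the set of indices with different results, and let $K=|I|$. Fail if $K=0$.

Otherwise take a group of $k=2\lceil n/K\rceil$ new observations at $t_i$ for every $i\in I$. This uses at most $4n$ observations. Let $W$ be the number of distinct arrays obtained by permuting the new data within groups. Fail if $W<M$. Otherwise return the lexicographic rank of the observed array among these arrays, modulo $M$.

Given the first stage and the multiset of values in each group, the rank is uniform on $W$ values. If $W\ge M$, each residue has conditional probability at most $\lceil W/M\rceil/W\le2/M$.

It remains to bound the probability of failure, and we may assume $U>0$. Call $i$ *heavy* if $u_i\ge U/2n$. The heavy $u_i$ sum to at least $U/2$. By Chernoff's bounds, except with probability $2e^{-U/16}$, we have $K\le2U$ and $I$ contains at least $U/4$ heavy indices.

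Condition on such a first stage. The group of a heavy index consists of $k/2\ge n/2U$ independent pairs. It is therefore nonconstant with probability at least $1-e^{-1/4}>1/5$. By Chernoff's bound again, at least $U/40$ groups are nonconstant, except with probability $e^{-U/160}$. A nonconstant group has at least $k$ rearrangements, so in that case
$$W\ge\max\{2,n/U\}^{U/40}.$$

If $U\le\sqrt n$, then $W\ge n^{U/80}$. If $U>\sqrt n$, then $W\ge2^{U/40}$, while $M\le U^{2\lambda}$. In both cases $W\ge M$ once $U$ exceeds a number $U_0(\lambda)$. So the probability of failure is at most $3e^{-U/160}$ for $U>U_0(\lambda)$. For smaller $U$ the claimed bound is trivial. ∎

**Proposition 1** *For every problem, $n\ge2$, $\lambda\ge1$ and $M\le n^\lambda$,*
$$R_{\rm adp}(9n)\le\sqrt2\,R_{\rm ran}(n,M)+C_\lambda\,r(n).$$

*Proof.* Take $T$ with $r(T)<\infty$, and a randomized method with $n$ observations, $M$ seeds and error $R$. Run the procedure of Lemma 5.

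If it returns $J$, run the randomized method with seed $J$ on new observations. Since each seed has probability at most $2/M$, this case contributes at most $2R^2$ to the squared error.

If it fails, take three new observations at each $t_i$ and apply $\psi$ from Lemma 3 to the medians. These observations are independent of the failure. By Lemmas 3–5, this case contributes at most
$$C_\lambda(1+U)^{-2}\cdot8r(T)^2(1+12U^\gamma).$$
Since $\gamma\le2$, this is bounded by a constant depending on $\lambda$ times $r(T)^2$. Take infima over $T$ and the method. ∎

### 5.5 Few seeds suffice

Theorem 3 follows from Proposition 1 and the next lemma. The lemma uses the sampling argument of Newman (1991); see Heinrich et al. (2004) for related results on integration. Some preparation is needed, because the functions and noise models form an infinite family and the method need not be continuous.

**Lemma 6** *Let $n\ge2$, $\lambda\ge1$, and let $F$ be $(n,\lambda)$-discretizable. Then*
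$$R_{\rm ran}(n,M)\le C\big(R_{\rm ran}(n)+r(n)\big)$$
*for some $M\le n^{\lambda'}$, where $\lambda'\ge1$ depends only on $\lambda$.*

*Proof.* Rescale so that $\sigma=1$. Put $r=r(n)$ and $\rho=R_{\rm ran}(n)+r$. By (1), $\|Sf\|\le B:=n^{\lambda+1}r$ on $F$. We may thus assume $r>0$ and $\rho<\infty$. Fix a randomized method $A$ with error at most $2\rho$.

*Step 1: quantization.* Choose one representative in each cell, and let $\bar t$ be the representative of the cell containing $t$. Put $L=\lceil n^\lambda\rceil+n$. Let $[y]$ be obtained by projecting $y$ onto $[-L,L]$ and rounding to a nearest multiple of $1/n$. Its values form an alphabet $\mathcal A$ of size $2Ln+1$.

Define a method $A'$ as follows. When $A$ requests $t$, observe $y=f(\bar t)+x$ and pass $[y]/4$ to $A$. Multiply the final output by $4$, and replace it by zero if its norm then exceeds $2B$. This replacement does not increase the error, and it bounds the squared loss by $9B^2$.

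The value passed to $A$ is $f(t)/4+\xi$, where $\xi=([y]-f(t))/4$. We have $|\xi|\le(|x|+2/n)/4$, so $\xi$ has $L_p$ norm at most $1/2$. The projection changes the mean of $y$ by at most $E|x|\mathbf 1_{|x|>n}\le1/n$. Hence $|E\xi|\le3/(4n)$. It follows that
$$P'_t=\frac n{n+1}\,{\rm law}(\xi)+\frac1{n+1}\,\delta_{-nE\xi}$$
belongs to $\mathcal N_p$, and ${\rm law}(\xi)\le(1+1/n)P'_t$.

The distribution of the data seen by $A$ is therefore at most $e$ times their distribution for the admissible pair $(f/4,P')$. Let $Z_s(f,P)$ be the mean square error of $A'$ for the fixed seed $s$. We have shown that
$$E_sZ_s(f,P)\le64e\rho^2,\qquad 0\le Z_s(f,P)\le9n^{2\lambda+2}\rho^2. \tag{5}$$

*Step 2: finitely many types.* For a pair $(f,P)$, let $\nu_{\bar t}(a)$ be the probability that $[y]=a$ at the representative $\bar t$. Call $a$ *rare at $\bar t$* if
$$\nu_{\bar t}(a)<\big(|\mathcal A|\,n^{2\lambda+3}\big)^{-1}.$$
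The *type* of $(f,P)$ records three things for each representative $\bar t$: the integer $\lfloor nf(\bar t)\rfloor$, the set of rare letters, and the integers $\lfloor n\log\nu_{\bar t}(a)\rfloor$ for the other letters. There are at most $\exp(n^{C_\lambda})$ types.

Suppose $(f,P)$ and $(\tilde f,\tilde P)$ have the same type. Then $|f-\tilde f|\le3/n$ on $D$. Applying (1) to $(f-\tilde f)/2$ gives $\|Sf-S\tilde f\|\le3r$.

Fix a seed. A rare letter occurs with probability at most $n^{-2\lambda-2}$, so such runs contribute at most $9r^2$ to $Z_s(f,P)$. The probabilities of any other run under the two pairs differ by at most the factor $e$. Thus
$$Z_s(f,P)\le2e\big(Z_s(\tilde f,\tilde P)+9r^2\big)+9r^2. \tag{6}$$

*Step 3: sampling the seeds.* Choose one pair of each type, and draw $M$ independent seeds. By (5) and Hoeffding's inequality, for a chosen pair the average of $Z_s$ over these seeds exceeds $(64e+1)\rho^2$ with probability at most
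$$\exp\big(-2M/(81n^{4\lambda+4})\big).$$
For a suitable $M\le n^{\lambda'}$, these probabilities sum to less than one. Some list of $M$ seeds therefore works for all chosen pairs. By (6), the average of $Z_s(f,P)$ over this list is at most $C\rho^2$ for all $(f,P)$. ∎

### 5.6 Sharpness for operators

Let $n\ge18$, $k=\lfloor n/9\rfloor$ and $M=k^2$. Take $D=\{1,\dots,k\}\times\{0,\dots,M\}$, and equip $G=\mathbb R^k$ with the norm $k^{-1}\|\cdot\|_1$. Put $Sf=(f(i,0))_{i\le k}$ and
$$F=\Big\{f:\ \frac1M\sum_{j=1}^M\Big(\frac{f(i,j)}k-f(i,0)\Big)^2\le\frac{\sigma^2}{k^2}\ \text{ for all } i\Big\}.$$

The points $(i,0)$ give $r(k)\le\sigma k^{-1/q}$. Observing a uniformly chosen column $j\ge1$ and dividing by $k$ gives $R_{\rm ran}(k,M)\le\sqrt2\,\sigma/k$. By Proposition 1 with $\lambda=2$,
$$R_{\rm adp}(n)\le C\sigma k^{-1/q}.$$

Now take a nonadaptive design with $N\ge n$ points. At least $k/2$ rows receive at most $N'=2N/k$ observations. In each such row, put $f(i,0)=\theta_i$. For $j\ge1$, put $f(i,j)=0$ at observed points and $f(i,j)=k\theta_i$ at unobserved ones. Let $f$ vanish in the other rows.

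Then $f\in F$ whenever all $|\theta_i|\le\tau:=\sigma/\sqrt{N'}$. Also $\tau\le\sigma/4$, since $N'\ge18$. Use the prior and noise of Lemma 2 independently at the points $(i,0)$ of these rows, and no noise elsewhere. Data from other rows carry no information on $\theta_i$, so each of these coordinates has mean absolute error at least $\tau/24$. Consequently
$$R_{\rm non}(N)\ge\tau/48\ge c\sigma\sqrt{k/N}.$$
Since $1/q+1/2=3/2-1/p$, Theorem 2 follows.

### 5.7 Proof of Corollary 1

The general bounds follow from Theorem 1 with $N=\lceil n^\gamma\rceil$ and Theorem 2 with $N=\lceil n^{\gamma+1}\rceil$.

For the example, let $D$ be the disjoint union of points $t_k$ and sets $D_k=\{0,1\}^{2k+1}$, $k\ge1$. Let $\theta_k(f)$ be the mean of $f$ on $D_k$, and put
$$F=\{f:\ |f|\le\sigma,\ f(t_k)=2^{-k/q}\theta_k(f)\text{ for all }k\},\qquad Sf=\sum_{k\ge1}2^{-k/2}\theta_k(f).$$
Thus $S$ is integration with respect to a finite positive measure. Constants in this subsection may depend on $p$.

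Fix $K\ge1$. The levels $k>K$ contribute $O(\sigma2^{-K/2})$ to $Sf$.

*The worst case error.* Since $q<2$, we can choose $\beta>0$ with $(1-\beta)/q>1/2$. For $k\le K$, repeat $t_k$ exactly $\lceil2^{K-\beta(K-k)}\rceil$ times. This design $T$ has $O(2^K)$ points. If $h\in F$ and $\|h_T\|_q\le\sigma$, then
$$|\theta_k(h)|\le\sigma2^{-(1-\beta)(K-k)/q},\qquad k\le K.$$
Summation gives $r(T)=O(\sigma2^{-K/2})$.

*The randomized error.* For $k\le K$, estimate $\theta_k$ by the mean of the observations at $\lceil2^{K-k/2}\rceil$ pairwise independent uniform points of $D_k$. This uses $O(2^K)$ observations. The total error on these levels is at most
$$\sum_{k\le K}\sqrt2\,\sigma2^{-K/2-k/4}=O(\sigma2^{-K/2}).$$
Only $2^{4K+2}$ seeds are needed. Take independent uniform $a,b$ in the field with $2^{2K+1}$ elements, and use the first $2k+1$ binary coordinates of $a+bj$ for distinct field elements $j$. Proposition 1 now gives $R_{\rm adp}(n)=O(\sigma n^{-1/2})$.

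*The nonadaptive error.* Given a design with $N$ points, let $k\ge1$ be least with $2^{\gamma k}\ge N$. At least half of $D_k$ is unobserved. Hence any value $|\theta_k|\le\sigma/4$ is attained by some $f\in F$ that vanishes on the other levels and at all observed points except $t_k$. Lemma 2, applied to $f(t_k)$ with $\tau=\sigma2^{-k/q}/4$, gives
$$R_{\rm non}(N)\ge c\sigma2^{-k/2}\ge c'\sigma N^{-1/(2\gamma)}.$$

The two remaining bounds follow from these two and from $R_{\rm non}(\lceil n^\gamma\rceil)\le CR_{\rm adp}(n)$. ∎

**Remark 1** Theorem 1 for $p=2$ remains true if the variance must equal $\sigma^2$ at every point. The two-point distributions in Lemma 1 already have this variance. The point mass at zero can be replaced by distributions with arbitrarily rare symmetric outliers, and in the examples one can use Gaussian noise in Lemma 2. Taking $h_T=0$ in Lemma 1 then shows that such noise never gives a smaller minimal error than exact data, for any linear functional.

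**Remark 2** Atoms are essential. Replace $\mathcal N_p$ by any family of distributions with mean zero and variance at most $\sigma^2$, and let $\alpha$ be the supremum of the masses of their atoms. Consider Plaskota's integration problem with $d\ge3$.

If $\alpha=1$, use the same distribution at every point, with an atom $a$ of mass close to $1$. Follow the design along the data $(a,\dots,a)$ and take $f=\pm h$ with $h_T=0$. This shows that the adaptive error is at least the error for exact data, which is of order $n^{-1/d}$; see Novak (1988).

If $\alpha<1$, then $U\ge(1-\alpha)n$, and Lemma 5 fails with probability $O(n^{-2})$. On success, average the observations at $n$ pairwise independent points of a dyadic grid of mesh about $1/n$. On failure, output one new observation. The error is $O(n^{-1/2})$. So noise improves the order for this problem exactly when $\alpha<1$.

**Remark 3** The bound $\sqrt e$ fails if the unknown distribution must be the same at all points. Let $p=2$, and add to the problem of Section 5.3 a point where all $f\in F$ vanish. Take a prime $\ell\in[n/8,n/4]$, $m=n-2\ell$ and $\eta=\sigma/n$.

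Observe $t_0$ and the new point $\ell$ times each. If both sequences are constant, output the difference of their values. Otherwise obtain $J$ from the first nonconstant sequence and proceed as before. Of two distinct atoms, one has mass at most $1/2$, so the squared error is at most $2^{2-\ell}\sigma^2+2\eta^2$. With Gaussian noise the nonadaptive error is still at least $c\sigma/\sqrt n$. The gain is therefore at least $c\sqrt n$.

**Remark 4** For $p>2$, the discretization hypothesis in Theorem 3 cannot simply be dropped. Let $D$ consist of $[0,1]$ and an extra point $t_0$. Put $Sf=\int_0^1f$, and let $F$ consist of the measurable $f$ with $|f|\le\sigma$ and $f(t_0)=n^{-1/2}Sf$. Then
$$R_{\rm ran}(n)+r(n)\le C\sigma n^{1/p-1/2}.$$
Use the observations of Lemma 2 at $t_0$, with $\tau=\sigma/(4\sqrt n)$, and answer zero elsewhere. An adaptive design can then reach only finitely many points of $[0,1]$. Let $f$ vanish at these points and be constant on the rest of the interval. Lemma 2 gives $R_{\rm adp}(9n)\ge c\sigma$.

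We have not determined the asymptotic constant in Theorem 1 for $p=\infty$, or the constants in Theorem 2.
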